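# Cone Superadditivity of M-convex Functions: Incompatible Vectors and Jump Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kobayashi, Murota and Weismantel proved that a discrete or locally polyhedral M♮-convex function satisfies $f(z+x)+f(z+y)\le f(z)+f(z+x+y)$ when corresponding subset sums of $x$ and $y$ never have opposite signs. We strengthen this theorem in two directions. First, for a given sum $x+y$, we determine exactly which boxes contain a suitable $x$ for every M♮-convex function. This holds in discrete variables and for all closed proper functions in continuous variables, where compact convex sets are treated as well. Second, we prove the inequality for M-convex functions on constant-parity jump systems, which need not be convex-extensible. Here $x$ must be even, and $a\cdot x>0$ must imply $a\cdot y\ge 4(n-1)$ for $a\in\{0,\pm1\}^n$. This margin is optimal up to a constant factor, and it yields finite test sets that are independent of the objective function.

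**Keywords:** discrete convex function, superadditivity, jump system, conjugacy, optimality criterion

## 1 Introduction

M♮-convex functions are a basic class of discrete convex analysis [7], containing valuated matroids (up to sign) and the value functions of convex network flow problems. This paper is concerned with the inequality

$$f(z+x)+f(z+y)\le f(z)+f(z+x+y)\tag{1.1}$$

for functions on $\mathbf Z^n$ or $\mathbf R^n$ with values in $\mathbf R\cup\{+\infty\}$. We write $V=\{1,\dots,n\}$, $x(X)=\sum_{i\in X}x_i$ and $E=\{0,\pm1\}^n$. Vectors in $2\mathbf Z^n$ are called *even*.

Kobayashi, Murota and Weismantel [4] call $f$ *cone superadditive* if (1.1) holds within each cone of a conic partition of $\mathbf R^n$. They establish this property for L♮-convex functions. For discrete and locally polyhedral M♮-convex functions they prove (1.1) whenever $x$ and $y$ are *M-compatible*, that is,

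$$x(X)\,y(X)\ge0\qquad(X\subseteq V).\tag{1.2}$$

The case of general closed proper M♮-convex functions is left open in [4, Section 7]. (All references to [4] are to the technical report.)

Condition (1.2) is restrictive. For example, if $x+y$ is a $\{0,\pm1\}$-vector with components of both signs, it allows no integer solution other than $x=\mathbf 0$ or $y=\mathbf 0$. Our first objective is a theorem that also applies when (1.2) fails. Fix $d=x+y$ and let $x$ range over a box $R$. The theorem of [4] needs one $x\in R$ that satisfies (1.2) for all $X$. We show that it is enough to have, for each $X$ separately, some $x\in R$ that satisfies it. This weaker condition is also necessary if all M♮-convex functions are to be covered (Theorem 3.1). In continuous variables we obtain a criterion for every compact convex $R$ (Theorem 3.2). When $R$ is a single point, these results recover the M♮-convex theorem of [4] and settle the open case.

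Our second objective is to dispense with convex extensibility, on which the proof in [4] rests. We consider M-convex functions on constant-parity jump systems [8], or *jump M-convex functions*. An example is the minimum weight of a subgraph as a function of its degree sequence. We prove (1.1) for every such function when

$$x\in2\mathbf Z^n,\qquad a\cdot y\ge4(n-1)\ \text{ for all }a\in E\text{ with }a\cdot x>0\tag{1.3}$$

(Theorem 4.1). The parity of $y$ is unrestricted, and a margin of order $n$ is unavoidable. If both vectors are even, no margin is needed for indicator functions, nor for general jump M-convex functions on a finer partition (Theorem 4.2).

The closest earlier results are the following. Murota [9] derives the multiple exchange property of M♮-concave set functions from submodularity of the conjugate. Léger and Sylvestre [5] give a corresponding duality between submodularity and exchangeability in continuous variables. These exchange properties concern special boxes (Remark 3.1). We follow their route through the conjugate, replacing submodularity by the cone superadditivity of [4]. For jump M-convex functions, Liu [6] has established Jensen's inequality on each parity class $z+2\mathbf Z^n$, which gives (1.1) for even vectors pointing in the same direction. Theorem 4.1 compares different directions and different parity classes. Its additional ingredient is a proximity bound between a global minimizer and a minimizer on a parity class (Lemma 5.3).

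Section 2 gives the application to integer programming. The main theorems are stated in Sections 3 and 4 and proved in Section 5. Section 6 records what remains open.

## 2 Application to Nonlinear Integer Programming

For $A\in\mathbf Z^{m\times n}$ and $b\in\mathbf Z^m$, consider the minimization of $f$ over

$$S=\{v\in\mathbf Z^n\mid Av=b,\ v\ge\mathbf 0\}.$$

When $f$ is cone superadditive for a finite rational partition, optimality can be tested with Hilbert bases [4, 10]. Condition (1.3) serves the same purpose if bounded combinations of basis elements are admitted.

The hyperplanes $a\cdot v=0$, $a\in E\setminus\{\mathbf 0\}$, divide $\ker A$ into finitely many rational cones $C$, each contained in an orthant. Let $H(C)$ be the Hilbert basis of $C$, and put

$$T(A)=\bigcup_C\Bigl\{\sum_{h\in H(C)}\alpha_hh\ \Big|\ \alpha_h\in\{0,1,\dots,4n-2\}\Bigr\}.$$

This finite set depends on $A$ alone.

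**Theorem 2.1.** *Let $f$ be jump M-convex. A point $z\in S\cap\operatorname{dom}f$ minimizes $f$ over $S$ if and only if $f(z+d)\ge f(z)$ for all $d\in T(A)$ with $z+d\in S$.*

*Proof.* Suppose that $z$ is not optimal. Choose $d$ with $z+d\in S$ and $f(z+d)<f(z)$ such that $\|d\|_1$ is minimum. Write $d=\sum_{h\in H(C)}\alpha_hh$ with nonnegative integer coefficients.

Assume that $\alpha_h\ge4n-1$ for some $h$. Then $x=2h$ and $y=d-x$ are nonzero vectors of $C$. If $a\in E$ and $a\cdot x>0$, then $a$ is nonnegative on $C$ and $a\cdot h\ge1$, so that $a\cdot y\ge\alpha_h-2\ge4(n-1)$. Theorem 4.1 gives $f(z+x)+f(z+y)<2f(z)$. Since $C$ lies in an orthant, $z+x$ and $z+y$ belong to $S$, and $\|x\|_1+\|y\|_1=\|d\|_1$. This contradicts the choice of $d$. Hence $d\in T(A)$. The converse is clear. □

## 3 M-convex Functions

### 3.1 Preliminaries

Let $\chi_X$ be the characteristic vector of $X\subseteq V$, with $\chi_i=\chi_{\{i\}}$ and $\chi_0=\mathbf 0$. A function $f$ on $\mathbf Z^n$ with nonempty effective domain is *M♮-convex* if the following holds. For $v,w\in\operatorname{dom}f$ and $i$ with $v_i>w_i$, there is an index $j$, with $j=0$ or $v_j<w_j$, such that

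$$f(v)+f(w)\ge f(v-\alpha(\chi_i-\chi_j))+f(w+\alpha(\chi_i-\chi_j))$$

for $\alpha=1$. A closed proper convex function on $\mathbf R^n$ is M♮-convex if the same holds for all sufficiently small $\alpha\ge0$.

The *conjugate* of $f$ is $g(p)=\sup_v\{p\cdot v-f(v)\}$, and $\bar f$ denotes the convex closure of $f$. For $c\in\mathbf R^n$ put $N(c)=\{v\in\mathbf Z^n\mid\|v-c\|_\infty<1\}$. We use three known facts.

- **(M1)** The conjugate $g$ of a closed proper M♮-convex function is L♮-convex [11]. Consequently, by [4, Theorem 7.1],
$$g(p+s)+g(p+t)\le g(p)+g(p+s+t)\tag{3.1}$$
whenever $s_it_i\ge0$ and $(s_i-s_j)(t_i-t_j)\ge0$ for all $i,j$. We need this only for finite-valued $g$.
- **(M2)** If $f$ is M♮-convex on $\mathbf Z^n$ with bounded domain, then $\bar f$ is a polyhedral M♮-convex extension of $f$ [7, Sections 6.10 and 6.11].
- **(M3)** If $f_1,f_2$ are M♮-convex on $\mathbf Z^n$, each $c\in\mathbf R^n$ is a convex combination $\sum_{v\in N(c)}\lambda_vv$ such that $\bar f_k(c)=\sum_v\lambda_vf_k(v)$ for both $k=1,2$ [7, Theorem 6.44].

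### 3.2 Cone superadditivity

Let $d\in\mathbf R^n$ and $R\subseteq\mathbf R^n$. We say that $f$ *splits $d$ in $R$* if, for every $z$ with $z,z+d\in\operatorname{dom}f$, there is an $x\in R$ with

$$f(z+x)+f(z+d-x)\le f(z)+f(z+d).$$

For a function on $\mathbf Z^n$, the vector $x$ is required to be integral.

**Theorem 3.1.** *Let $d,l,u\in\mathbf R^n$ with $l\le u$, and let $R=\{x\mid l\le x\le u\}$. Every closed proper M♮-convex function on $\mathbf R^n$ splits $d$ in $R$ if and only if*

$$l(X)\le\max\{0,d(X)\},\qquad u(X)\ge\min\{0,d(X)\}\qquad(X\subseteq V).\tag{3.2}$$

*If $d,l,u$ are integral, the same equivalence holds for M♮-convex functions on $\mathbf Z^n$.*

**Theorem 3.2.** *For $d\in\mathbf R^n$ and a nonempty compact convex set $R\subseteq\mathbf R^n$, the following are equivalent.*

(A) *Every closed proper M♮-convex function on $\mathbf R^n$ splits $d$ in $R$.*

(B) *For each laminar family $\mathcal L\subseteq2^V$ there is an $x\in R$ such that $x(X)$ lies between $0$ and $d(X)$ for all $X\in\mathcal L$.*

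Both theorems are proved in Section 5.2. The first yields a statement for arbitrary pairs of vectors. Define

$$\varepsilon(x,y)=\max\Bigl\{\frac{\min\{|x(X)|,|y(X)|\}}{|X|}\ \Big|\ X\subseteq V,\ x(X)y(X)<0\Bigr\},$$

with $\varepsilon(x,y)=0$ when $x$ and $y$ are M-compatible.

**Corollary 3.3.** *Let $f$ be closed proper M♮-convex, and let $z,z+x+y\in\operatorname{dom}f$. There is an $h$ with $\|h\|_\infty\le\varepsilon(x,y)$ such that*

$$f(z+x+h)+f(z+y-h)\le f(z)+f(z+x+y).$$

*In particular, $f$ satisfies (1.1) for all M-compatible $x,y$. In discrete variables the same holds with an integral $h$ and the bound $\lceil\varepsilon(x,y)\rceil$. For each pair $(x,y)$, these are the smallest bounds valid for all $f$.*

*Proof.* Let $d=x+y$, $l=x-\rho\mathbf 1$ and $u=x+\rho\mathbf 1$ with $\rho\ge0$. Condition (3.2) says that $\rho|X|\ge\min\{x(X),-y(X)\}$ and $\rho|X|\ge\min\{-x(X),y(X)\}$ for all $X$. This is equivalent to $\rho\ge\varepsilon(x,y)$. □

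**Remark 3.1.** Condition (3.2) holds whenever $l\le\alpha d$ and $u\ge\beta d$ with $0\le\beta\le\alpha\le1$. Thus the components $x_i$ with $d_i\ge0$ may be prescribed anywhere in $[\beta d_i,\alpha d_i]$, and the others can then be found in $[\alpha d_i,\beta d_i]$, rounded outward in the discrete case. The choice $\beta=0$, $\alpha=1$ gives the multiple exchange property [9]. ■

**Remark 3.2.** Theorem 3.2 does not carry over to discrete variables, as a familiar property of $K_4$ shows. Let $f$ be the indicator function of its spanning trees, and let $z$ and $z+d$ be two disjoint trees. Let $z+R$ consist of the nonnegative vectors with sum one on each perfect matching. Then $d/2\in R$, so (B) holds. However, each integer point of $z+R$ is a triangle or the complement of one. ■

## 4 M-convex Functions on Jump Systems

### 4.1 Preliminaries

For $v,w\in\mathbf Z^n$, let $[v,w]$ be the smallest integer box containing both. A *$(v,w)$-increment* is a vector $\sigma=\pm\chi_i$ with $v+\sigma\in[v,w]$. A function $f$ on $\mathbf Z^n$ with nonempty effective domain is *jump M-convex* [8] if it satisfies the following axiom.

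> **(JM-EXC)** For $v,w\in\operatorname{dom}f$ and every $(v,w)$-increment $\sigma$, there is a $(v+\sigma,w)$-increment $\tau$ with
> $$f(v)+f(w)\ge f(v+\sigma+\tau)+f(w-\sigma-\tau).$$

The parity of $v(V)$ is constant on $\operatorname{dom}f$. A set is a *constant-parity jump system* [1] exactly when its indicator function is jump M-convex [8]. The degree sequences of the subgraphs of a multigraph form such a set.

Put $\Lambda=\{v\in\mathbf Z^n\mid v(V)\text{ is even}\}$. The restriction of a separable convex function to $\Lambda$ is jump M-convex. Translations, addition of linear functions, and restriction to a box meeting the domain all preserve (JM-EXC). We also use the following facts.

- **(J1)** The infimal convolution of two jump M-convex functions is jump M-convex, provided it does not take the value $-\infty$ [3, Theorem 12].
- **(J2)** A point $v\in\operatorname{dom}f$ minimizes a jump M-convex function $f$ if $f(v)\le f(v\pm\chi_i\pm\chi_j)$ for all $i,j\in V$ and all signs [8].

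A function $\varphi$ on $\mathbf Z^n$ is *integrally convex* if its local extension is convex. The value of this extension at $c$ is that of the convex closure of $\varphi|_{N(c)}$.

- **(I1)** A point $v\in\operatorname{dom}\varphi$ minimizes an integrally convex function $\varphi$ if $\varphi(v)\le\varphi(v+a)$ for all $a\in E$ [2].
- **(I2)** An integer-valued integrally convex function has an integral subgradient at each point of its domain [12].

### 4.2 Cone superadditivity

**Theorem 4.1.** *Let $f$ be jump M-convex on $\mathbf Z^n$, and let $x\in2\mathbf Z^n$ and $y\in\mathbf Z^n$. Suppose that $a\cdot y\ge4(n-1)$ for every $a\in E$ with $a\cdot x>0$. Then (1.1) holds for every $z\in\operatorname{dom}f$.*

**Theorem 4.2.** *Let $f$ be jump M-convex on $\mathbf Z^n$, and let $x,y\in2\mathbf Z^n$. Then (1.1) holds for every $z\in\operatorname{dom}f$ in each of the following cases.*

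(1) *No hyperplane spanned by vectors of $E$ strictly separates $x$ from $y$.*

(2) *$f$ is an indicator function, and $(a\cdot x)(a\cdot y)\ge0$ for all $a\in E$.*

Part (1) says that, on even vectors, all jump M-convex functions are cone superadditive for one finite conic partition. The proofs are given in Section 5.3.

**Remark 4.1.** Some assumption on parity is needed. For the indicator function of $2\mathbf Z^n$, inequality (1.1) fails at $z=\mathbf 0$ whenever $x+y$ is even and $x$ is not. ■

**Example 4.1.** A classical construction from factor theory shows that the margin in Theorem 4.1 cannot be lowered to $n-3$. Let $n\ge4$ be even. Take a star with $n-1$ leaves and attach $(n-2)/2$ loops to each leaf, which gives an $(n-1)$-regular multigraph. Let $J$ be the set of degree sequences of its subgraphs.

A leaf has odd degree in a subgraph exactly when its star edge is used. Hence the only multiples of $\mathbf 1$ in $J$ are $\mathbf 0$ and $(n-1)\mathbf 1$. The indicator function of $J$ therefore violates (1.1) for $z=\mathbf 0$, $x=2\cdot\mathbf 1$ and $y=(n-3)\mathbf 1$. Yet $a\cdot x>0$ implies $a\cdot y\ge n-3$.

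With the constraints $v_1=\dots=v_n$ and a linear cost added, the same example shows that coefficients of order $n$ are needed in Theorem 2.1. ■

## 5 Conjugate Functions

### 5.1 General case

Throughout this section we translate so that $z=\mathbf 0$. We assume that $\mathbf 0$ and $d=x+y$ belong to $\operatorname{dom}f$, since otherwise there is nothing to prove. The following estimate transfers inequalities from conjugate functions to $f$.

**Lemma 5.1.** *Let $g_0,g_1:\mathbf R^n\to\mathbf R$ satisfy $f(\mathbf 0)\ge-g_0(p)$ and $f(d)\ge p\cdot d-g_1(p)$ for all $p$. If $q-p=s+t$, then*

$$f(\mathbf 0)+f(d)\ge[p\cdot x-g_0(p)]+[q\cdot y-g_1(q)]+(s\cdot x-t\cdot y)+\delta,\tag{5.1}$$

*where $\delta=g_0(p)+g_1(q)-g_0(p+t)-g_1(p+s)$.*

*Proof.* Since $q-t=p+s$, the right-hand side equals $-g_0(p+t)+[(p+s)\cdot d-g_1(p+s)]$. □

In each application we split $q-p$ so that the last two terms of (5.1) have a nonnegative sum. To estimate $\delta$ we use either (M1) or the following case of [4, Theorem 5.1].

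- **(P)** Let $g:\mathbf R^n\to\mathbf R$ be a locally polyhedral convex function. Suppose that its maximal domains of linearity are described by inequalities with normal vectors in a finite set $D$. Then (3.1) holds whenever $(c\cdot s)(c\cdot t)\ge0$ for all $c\in D$.

### 5.2 M-convex functions

We prove Theorems 3.1 and 3.2 together.

*Necessity.* For a laminar family $\mathcal L$, consider the set of all $v$ such that $v(X)$ lies between $0$ and $d(X)$ for every $X\in\mathcal L$. It contains $\mathbf 0$ and $d$. Its indicator function is laminar convex and hence M♮-convex, in continuous as well as in discrete variables [7, Chapter 6]. If this function splits $d$ in $R$, the set meets $R$. This gives (B), and the choice $\mathcal L=\{X\}$ gives (3.2).

*Sufficiency in continuous variables.* Restriction to a bounded box containing $\mathbf 0$ and $d$ preserves M♮-convexity and decreases no value of $f$. We may therefore assume that the conjugate $g$ is finite everywhere.

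Fix $p,q\in\mathbf R^n$ and decompose $r=q-p$ into its level sets:

$$r=\sum_k\lambda_ka_k,\qquad\lambda_k>0.$$

Here each $a_k$ is either $\chi_{\{i\mid r_i\ge\theta\}}$ or $-\chi_{\{i\mid r_i\le-\theta\}}$ for some $\theta>0$. The supports of the $a_k$ form a laminar family.

There is a $y\in R$ such that

$$a_k\cdot y\le\max\{0,a_k\cdot d\}\qquad\text{for all }k.\tag{5.2}$$

Under (B) this is immediate. Under (3.2), take $y_i=l_i$ if $r_i>0$ and $y_i=u_i$ otherwise.

Put $x=d-y$. Let $s$ be the sum of the terms $\lambda_ka_k$ with $a_k\cdot d\ge0$, and let $t=r-s$. By (5.2),

$$s\cdot x-t\cdot y=s\cdot d-r\cdot y=\sum_k\lambda_k\bigl(\max\{0,a_k\cdot d\}-a_k\cdot y\bigr)\ge0.$$

Each of $s$ and $t$ arises by applying to the components of $r$ a nondecreasing function that vanishes at $0$. Thus (M1) gives $\delta\ge0$ in Lemma 5.1 with $g_0=g_1=g$. Writing

$$K(y;p,q)=p\cdot(d-y)-g(p)+q\cdot y-g(q),$$

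we have shown that

$$\sup_{p,q}\,\min_{y\in R}K(y;p,q)\le f(\mathbf 0)+f(d).$$

The function $K$ is finite and continuous, affine in $y$, and concave in $(p,q)$. Since $R$ is compact and convex, the supremum and the minimum may be interchanged [13, Corollary 37.3.2]. As $f$ is closed, $\sup_{p,q}K(y;p,q)=f(d-y)+f(y)$. This lower semicontinuous function attains its minimum on $R$, so $f$ splits $d$ in $R$.

*Sufficiency in discrete variables.* We may again assume that $\operatorname{dom}f$ is bounded. By (M2) and the continuous case, some $c\in R$ satisfies $\bar f(c)+\bar f(d-c)\le f(\mathbf 0)+f(d)$. Applying (M3) to $f(v)$ and $f(d-v)$, we find a $v\in N(c)$ with

$$f(v)+f(d-v)\le\bar f(c)+\bar f(d-c).$$

Since $l$ and $u$ are integral, $N(c)\subseteq R$. This completes both proofs. □

### 5.3 M-convex functions on jump systems

We first examine a single parity class. Convexity on such a class is due to Liu [6]. For completeness we prove the local form that we need.

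**Lemma 5.2.** *If $f$ is jump M-convex and $w\in\operatorname{dom}f$, then $\varphi(v)=f(w+2v)$ is integrally convex.*

*Proof.* Assume that $w=\mathbf 0$. Let $B$ be a bounded integer box, and let $\varphi_B$ be the restriction of $\varphi$ to $B$. For $p\in\mathbf R^n$ and $i\in V$ put

$$h(k)=\min\{\varphi_B(v)-p\cdot v\mid v_i=k\}\qquad(k\in\mathbf Z).$$

Restrict $f(v)-p\cdot v/2$ to the box spanned by $2B$, and convolve it with the indicator function of the constant-parity jump system $\{v\in2\mathbf Z^n\mid v_i=0\}$. The result takes the value $h(k)$ at $2k\chi_i$. Unless it is identically $+\infty$, it is jump M-convex by (J1). Axiom (JM-EXC) along the $i$th axis gives

$$h(k)+h(k')\ge h(k+1)+h(k'-1)\qquad(k<k').$$

Hence $\bar h$ is the linear interpolation of $h$.

Now $\bar h(\theta)=\min\{\overline{\varphi_B}(c)-p\cdot c\mid c_i=\theta\}$. For an integer $k$ and $B'=\{v\in B\mid v_i\le k\}$, it follows that

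$$\min_{c_i\le k}\{\overline{\varphi_B}(c)-p\cdot c\}=\min_{k'\le k}h(k')=\min_c\{\overline{\varphi_{B'}}(c)-p\cdot c\}.$$

Since $p$ is arbitrary, $\overline{\varphi_B}$ and $\overline{\varphi_{B'}}$ agree on $\{c\mid c_i\le k\}$. The same argument applies to a cut $v_i\ge k$. For $c\in\operatorname{conv}B$, at most $2n$ such cuts reduce $B$ to $N(c)$ without changing the value at $c$. Thus the local extension of $\varphi$ agrees with the convex function $\overline{\varphi_B}$ on $\operatorname{conv}B$, for every $B$. □

The next lemma relates a parity class to the whole domain. Its proof imitates the search for a cycle in a graph by repeated deletion of leaves.

**Lemma 5.3.** *Let $v^\circ$ be a minimizer of a jump M-convex function $f$. If $w\in\operatorname{dom}f$ is the unique minimizer of $f$ on $w+2\mathbf Z^n$, then $\|v^\circ-w\|_1\le2(n-1)$.*

*Proof.* Call $v\in\operatorname{dom}f\setminus\{w\}$ *admissible* if it minimizes $f$ on $[v,w]$ and

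$$\|v-w\|_1\ge2\,|\operatorname{supp}(v-w)|.\tag{5.3}$$

All $\ell_1$-distances within $\operatorname{dom}f$ are even. If the assertion fails, then $\|v^\circ-w\|_1\ge2n$, and $v^\circ$ is admissible. Let $v$ be an admissible point nearest to $w$.

Since $f(v)\le f(w)$, the uniqueness of $w$ shows that $v-w$ is not even. There are two cases.

Case 1: Some $i$ has $|v_i-w_i|=1$. Choose such an $i$.

Case 2: No such $i$ exists. Then some component of $v-w$ has absolute value at least three, so (5.3) is strict. By parity its slack is at least two. Choose any $i\in\operatorname{supp}(v-w)$.

Let $\sigma$ be the $(v,w)$-increment in coordinate $i$, and let $v^*$ minimize $f$ on $[v+\sigma,w]$. Then $f(v^*)\le f(w)<+\infty$, and $\sigma$ is a $(v,v^*)$-increment. By (JM-EXC) there is a point $v'=v+\sigma+\tau\in[v+\sigma,v^*]$ with

$$f(v')+f(v^*-\sigma-\tau)\le f(v)+f(v^*).$$

The point $v^*-\sigma-\tau$ lies in $[v,w]$, so its value is at least $f(v)$. Therefore $f(v')\le f(v^*)$. Since $[v',w]\subseteq[v+\sigma,w]$, the point $v'$ minimizes $f$ on $[v',w]$.

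We have $\|v'-w\|_1=\|v-w\|_1-2$. Inequality (5.3) holds for $v'$, in Case 1 because $i$ leaves the support, and in Case 2 because of the slack. Moreover $v'\ne w$. Otherwise $\|v-w\|_1=2$, and (5.3) would force $v-w=\pm2\chi_i$, which is even. Thus $v'$ is admissible and nearer to $w$, a contradiction. □

*Reduction to finite functions.* For Theorems 4.1 and 4.2 (1), first restrict $f$ to a bounded box containing $\mathbf 0,x,y,d$. Then convolve it with the restriction of $M\|v\|_2^2$ to $\Lambda$. By (J1) the result $f_M$ is jump M-convex, and

$$\min\{f(v),\,M+\min f\}\le f_M(v)\le f(v).$$

So $f_M\to f$ pointwise as $M\to\infty$, and it suffices to prove (1.1) for $f_M$. We may therefore assume that $\operatorname{dom}f=\Lambda$ and that $f$ grows quadratically. The four points $\mathbf 0,x,y,d$ all lie in $\Lambda$.

Let $g$ be the conjugate of $f$. Let $g_0$ and $g_1$ be the conjugates of its restrictions to $2\mathbf Z^n$ and to $y+2\mathbf Z^n$. By the growth of $f$, these functions are finite and locally polyhedral, and the suprema defining them are attained.

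The first class contains $\mathbf 0$ and $x$, and the second contains $y$ and $d$. In particular, Lemma 5.1 applies. By Lemma 5.2, both restrictions extend to finite convex functions. Taking subgradients at $x$ and $y$, we obtain $p$ and $q$ with

$$f(x)=p\cdot x-g_0(p),\qquad f(y)=q\cdot y-g_1(q).$$

By (5.1), it remains to split $r=q-p$ as $s+t$ in such a way that

$$s\cdot x-t\cdot y+\delta\ge0.\tag{5.4}$$

*Proof of Theorem 4.1.* Write $r=\sum_k\lambda_ka_k$ with $\lambda_k>0$ and

$$a_k=\chi_{\{i\mid r_i\ge\theta_k\}}-\chi_{\{i\mid r_i\le-\theta_k\}}\in E,$$

where $\theta_k$ runs over the nonzero values of $|r_i|$. Define

$$I=\{k\mid a_k\cdot x<0\},\qquad t=\sum_{k\in I}\lambda_ka_k,\qquad s=r-t,\qquad\mu=\sum_{k\in I}\lambda_k.$$

Then $\|t\|_\infty\le\mu$ and $s\cdot x\ge0$. The hypothesis, applied to $-a_k$ for $k\in I$, gives

$$s\cdot x-t\cdot y\ge4(n-1)\mu.\tag{5.5}$$

We next show that $g$ satisfies (3.1) for these $s$ and $t$. Let $D=\{\pm\chi_i\pm\chi_j\mid i,j\in V\}$. By (J2), a point $v\in\Lambda$ attains the maximum defining $g(p')$ if and only if

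$$c\cdot p'\le f(v+c)-f(v)\qquad(c\in D).$$

These systems describe the domains of linearity of $g$. Each $a_k$ arises by applying an odd nondecreasing function to the components of $r$. Hence, for $c\in D$, the inequality $c\cdot r\ge0$ implies $c\cdot a_k\ge0$ for all $k$. As $D=-D$, we have $(c\cdot s)(c\cdot t)\ge0$ for all $c\in D$, and (P) yields

$$g(p)+g(q)-g(p+t)-g(q-t)\ge0.\tag{5.6}$$

Finally we compare $g$ with $g_j$ for $j=0,1$. Both functions are locally Lipschitz and differentiable almost everywhere. At a point where both are differentiable, the maximizers defining them are unique and equal the gradients. Lemma 5.3, applied to $f$ minus a linear function, gives $\|\nabla(g-g_j)\|_1\le2(n-1)$ there. Consequently, for all $p',p''$,

$$|(g-g_j)(p')-(g-g_j)(p'')|\le2(n-1)\|p'-p''\|_\infty.$$

Use this for $j=0$ at $(p,\,p+t)$ and for $j=1$ at $(q,\,q-t)$. Together with (5.6) it gives

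$$\delta\ge-4(n-1)\|t\|_\infty\ge-4(n-1)\mu.$$

Adding (5.5) proves (5.4). □

*Proof of Theorem 4.2 (1).* Here $g_0=g_1$. By Lemma 5.2 and (I1), the domains of linearity of $g_0$ are described by inequalities with normals in $E$. Let $C$ be a closed cone of the arrangement $\{a^\perp\mid a\in E\setminus\{\mathbf 0\}\}$ that contains $r$. It is pointed, so $r$ is a sum of vectors $b_k$ on its extreme rays.

Each $b_k$ is normal to a hyperplane spanned by vectors of $E$, and therefore $(b_k\cdot x)(b_k\cdot y)\ge0$. Let $s$ be the sum of those $b_k$ for which both products are nonnegative, and let $t$ be the sum of the others. Then $s\cdot x\ge0\ge t\cdot y$. Since $s,t\in C$, fact (P) gives $\delta\ge0$, and (5.4) follows. □

*Proof of Theorem 4.2 (2).* Let $J$ be the domain of the given indicator function, so that $\mathbf 0,x+y\in J$. The $\ell_1$-distance to $J$, restricted to $\Lambda$, is jump M-convex by (J1) and takes even values. By Lemma 5.2,

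$$\varphi(v)=\tfrac12\min_{w\in J}\|2v-w\|_1$$

is an integer-valued integrally convex function. By (I2) it has an integral subgradient $a$ at $x/2$. Since $\varphi$ changes by at most one under a unit step, $a\in E$.

The subgradient inequalities at $\mathbf 0$ and $(x+y)/2$, where $\varphi$ vanishes, give

$$2\varphi(x/2)\le\min\{a\cdot x,\,-a\cdot y\}\le0.$$

Hence $x\in J$, and by symmetry $y\in J$. □

## 6 Concluding Remarks

For M♮-convex functions, Theorem 3.1 is an exact criterion for boxes. Theorem 3.2 is an exact criterion for compact convex sets in continuous variables, and Remark 3.2 shows that it has no general discrete counterpart.

For jump M-convex functions two questions remain. The best margin in Theorem 4.1 is determined here only up to a factor of about four. Also, we have not been able to decide whether Theorem 4.2 (2) holds for all jump M-convex functions. A positive answer would remove the margin whenever both vectors are even, without passing to the finer partition of Theorem 4.2 (1).

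## References

[1] A. Bouchet and W. H. Cunningham: Delta-matroids, jump systems, and bisubmodular polyhedra, *SIAM Journal on Discrete Mathematics*, **8** (1995), 17–32.

[2] P. Favati and F. Tardella: Convexity in nonlinear integer programming, *Ricerca Operativa*, **53** (1990), 3–44.

[3] Y. Kobayashi, K. Murota and K. Tanaka: Operations on M-convex functions on jump systems, *SIAM Journal on Discrete Mathematics*, **21** (2007), 107–129.

[4] Y. Kobayashi, K. Murota and R. Weismantel: Cone superadditivity of discrete convex functions, METR 2009–30, University of Tokyo, 2009. Journal version: *Mathematical Programming*, **135** (2012), 25–44.

[5] F. Léger and M. Sylvestre: A synthetic approach to comparison principles for variational problems, with applications to optimal transport, arXiv:2506.18884, 2025.

[6] X. Liu: Jensen's inequality on parity classes of jump M-convex functions, arXiv:2610.13965, 2026.

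[7] K. Murota: *Discrete Convex Analysis*, SIAM, Philadelphia, 2003.

[8] K. Murota: M-convex functions on jump systems: A general framework for minsquare graph factor problem, *SIAM Journal on Discrete Mathematics*, **20** (2006), 213–226.

[9] K. Murota: Multiple exchange property for M♮-concave functions and valuated matroids, *Mathematics of Operations Research*, **43** (2018), 781–788.

[10] K. Murota, H. Saito and R. Weismantel: Optimality criterion for a class of nonlinear integer programs, *Operations Research Letters*, **32** (2004), 468–472.

[11] K. Murota and A. Shioura: Conjugacy relationship between M-convex and L-convex functions in continuous variables, *Mathematical Programming*, **101** (2004), 415–433.

[12] K. Murota and A. Tamura: Integrality of subgradients and biconjugates of integrally convex functions, *Optimization Letters*, **14** (2020), 195–208.

[13] R. T. Rockafellar: *Convex Analysis*, Princeton University Press, Princeton, 1970.
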